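# Event Rates of Polynomial Control for Nonholonomic Systems: When Larger Packets Can Replace Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how many packets per unit time are needed to track a trajectory within a small tolerance $\varepsilon$, when each packet carries a polynomial input of degree $p$ and a bounded disturbance acts in all state directions. We consider analytic bracket-generating systems in a region where their bracket structure is regular. Inputs are unconstrained, and the amplification of state perturbations between events is subject to a fixed, sufficiently large bound. We design controllers whose worst-case event rate is at most of order
$$\frac{1}{(p+1)\varepsilon^{r}}+\frac{1}{\varepsilon+(p+1)\varepsilon^{s+1}}.$$
Here $r$ is the length of the derived flag, and $s\le\infty$ is the first bracket height at which the Jacobians of bracket combinations vanishing at a point generate a Hurwitz matrix. We prove a matching lower bound for all causal controllers if $s=\infty$, if these Jacobians vanish below height $r$ (which is automatic for $r\le2$), or if $p+1\le\varepsilon^{1-r}$. For every system in the class, raising the degree therefore drives the optimal event rate to zero if and only if $s<\infty$, and then no measurements are needed. For the unicycle the optimal rate has order $\varepsilon^{-2}/(p+1)+\varepsilon^{-1}$, even without the amplification bound.

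## I. INTRODUCTION

### A. Motivation

A packet occupies the network whether or not its payload is used. Event-triggered polynomial control (ETPC), developed for unicycle robots by Harini, Rajan, Amrutur and Tallapragada [1], fills the payload with the coefficients of a polynomial input. In their simulations and experiments, ETPC needs far fewer events than zero-order hold (ZOH). Their theorem gives ultimate boundedness and excludes Zeno behavior. It does not quantify the saving, and disturbances are left for future work.

The basic question is thus how far a larger payload can reduce the number of packets under disturbances. One expects a limit. A disturbance of size $\delta$ moves the state by $\varepsilon$ in time $\varepsilon/\delta$, and no packet can anticipate it. An event rate of order $1/\varepsilon$ therefore seems unavoidable. We show that this is correct for the unicycle but locally false for generic systems, and we identify an algebraic condition that separates the two behaviors.

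### B. Literature Review

Event-triggered designs usually guarantee a control objective and a positive minimum inter-event time (IET). This holds for the classical scheme [2] and for recent work on funnel tracking [3] and nonholonomic source seeking [4]. Parameterized inputs were proposed for linear systems in [5]. Reference [6] extends them to disturbed nonlinear systems with an input-to-state stabilizing feedback, and observes numerically that IETs grow with the degree. References [7], [8] transmit sequences of input samples. To our knowledge, none of these works determines the best event rate as a function of accuracy and payload. Data-rate theorems [9] do provide converses, but they count bits rather than packets.

Oscillating inputs can emulate Lie brackets [10], [11]. The transverse functions of Morin and Samson [12] turn this into practical tracking of arbitrary curves, and our change of coordinates is a variant of their construction. Jean [13] and Jean and Prandi [14] determine the cost of following an inadmissible curve inside a sub-Riemannian tube; see also [15]. Their exponent is a bracket length. The tracking error of [1] is Euclidean, and for that error the relevant quantity turns out to be bracket height.

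The idea that open-loop oscillations can create stability comes from vibrational control, including Meerkov's trace condition [16]. It also underlies Lie bracket extremum seeking [17]. We determine when this mechanism is available to ETPC and how many packets it costs.

### C. Contributions

Let $q:=p+1$ and, with the convention $\varepsilon^\infty=0$,
$$F(\varepsilon,p):=\frac{1}{q\varepsilon^r}+\frac{1}{\varepsilon+q\varepsilon^{s+1}}.\tag{1}$$
The following results hold for small $\varepsilon$ and unconstrained inputs, under the regularity assumptions and the amplification bound of Section II.

- We design controllers with event rate $O(F)$, uniformly in $p$.
- We prove that no causal controller has a rate of smaller order, provided $s=\infty$, or the isotropy spaces (4) vanish below height $r$, or $q\le\varepsilon^{1-r}$. This covers all degrees for every system with $r\le2$.
- We obtain a dichotomy for all systems in the class. Either the rate stays above $c/\varepsilon$ for every degree, or an open-loop schedule makes it tend to zero as $p\to\infty$.
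- We determine the optimal order, without the amplification bound, for the unicycle and, locally, for generic systems with three states and two inputs. They lie on opposite sides of the dichotomy.

### D. Notation

We use Euclidean norms and induced matrix norms, and $A^+$ is the pseudoinverse. For vector fields, $DX$ is the Jacobian, $[X,Y]=\mathrm{ad}_XY=DY\,X-DX\,Y$, and $e^X$ is the time-one flow. Pushforward and pullback by $\phi$ are $\phi_*$ and $\phi^*$.

Unless stated otherwise, the constants $c,C$ and those in $O(\cdot)$ depend only on the fixed data of Section II, never on $\varepsilon$, $p$ or the controller. We write $a\asymp b$ if $cb\le a\le Cb$. The symbol $O_1(\eta)$ denotes a vector field of $C^1$ norm $O(\eta)$ on a fixed compact neighborhood of the set $\mathcal C$ below.

## II. PROBLEM SETUP

This section introduces the plant, its two bracket invariants and the optimal event rate.

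### A. System Dynamics

On an open set $\Omega\subset\mathbb R^n$, consider
$$\dot x=f(x)+\sum_{i=1}^m u_ig_i(x)+w(t),\qquad \|w(t)\|\le\delta,\tag{2}$$
where $f$ is smooth, the $g_i$ are real analytic, $w$ is measurable and $\delta>0$ is fixed. At event times $0=t_0<t_1<\cdots$, the controller sends vectors $a_0(k),\dots,a_p(k)\in\mathbb R^m$, and the actuator applies
$$u(t)=\sum_{j=0}^p a_j(k)(t-t_k)^j,\qquad t\in[t_k,t_{k+1}).\tag{3}$$

Give each $g_i$ *height* 1, and give $[X,Y]$ a height one more than the larger of the heights of $X$ and $Y$. Let $L^\ell$ be the span, with constant coefficients, of the brackets of height at most $\ell$. Set $L^0=0$ and $L^\infty=\bigcup_\ell L^\ell$. The spaces $\mathcal D^\ell(x):=\{X(x):X\in L^\ell\}$ form the derived flag. Define the *isotropy spaces*
$$\mathfrak h^\ell(x):=\{DX(x):X\in L^\ell,\ X(x)=0\}.\tag{4}$$
Let $\mathfrak g^\ell(x)$ be the matrix Lie algebra generated by $\mathfrak h^\ell(x)$. Let $s(x)$ be the least $\ell$ for which $\mathfrak g^\ell(x)$ contains a Hurwitz matrix, with $s(x)=\infty$ if there is none. Since $\mathfrak h^\infty(x)$ is itself a Lie algebra, $s(x)<\infty$ means that some combination of brackets has an exponentially stable equilibrium at $x$.

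We assume the following.

**(A1)** On $\Omega$, the $g_i$ are pointwise linearly independent, each $\mathcal D^\ell$ has constant dimension, and $s(x)$ has a constant value $s$. There is a least integer $r$ with $\mathcal D^r=\mathbb R^n$. •

**(A2)** The reference $x_r$ is known in advance, has Lipschitz constant at most $\mu$, and stays in a compact set $\mathcal C\subset\Omega$. •

The reference may stop, and it need not be a trajectory of the undisturbed plant.

Near each point, choose brackets $Y_1,\dots,Y_n$ of heights $\omega_1\le\dots\le\omega_n=r$ such that $Y_i=g_i$ for $i\le m$ and those with $\omega_j\le\ell$ form a basis of $\mathcal D^\ell$. Finitely many such frames cover $\mathcal C$. For a field $X$ and a point $y$, put
$$X^y:=X-\sum_j\alpha_jY_j,$$
with the constants $\alpha_j$ chosen so that $X^y(y)=0$. The map $X\mapsto X^y$ is linear, bounded in $C^1$ and continuous in $y$. It preserves each $L^\ell$ and fixes the fields that vanish at $y$.

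Matrices in $\mathfrak g^\ell(x)$ have range in $\mathcal D^\ell(x)$, and $\mathfrak h^1=0$. Hence $s\ge\max\{r,2\}$.

**Remark 1.** *(Regularity).* For independent bracket-generating fields, (A1) holds near every point of an open dense set. The dimensions are locally constant on such a set. There, continuity of $X^y$ makes $s(\cdot)$ upper semicontinuous, so it too is locally constant on an open dense subset. •

### B. Objective

A *controller* is any deterministic causal rule for choosing events and packets, with finitely many events in bounded time. Causality means that disturbances agreeing on $[0,t]$ produce the same events and packets on $[0,t]$. Let $N(T)$ count the events in $[0,T]$.

Let $\Phi(t,\sigma)$ be the transition matrix of $Df(x(t))+\sum_iu_i(t)Dg_i(x(t))$. A controller is *$(\varepsilon,K)$-admissible* if, from $x(0)=x_r(0)$ and for every disturbance,
$$\|x(t)-x_r(t)\|\le\varepsilon\quad(t\ge0),\qquad \|\Phi(t,\sigma)\|\le K\quad(t_k\le\sigma\le t<t_{k+1}).\tag{5}$$
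The second condition is the *amplification bound*. It is absent when $K=\infty$. We seek the order of
$$R_K(\varepsilon,p):=\inf_{\text{admissible controllers}}\ \sup_w\ \limsup_{T\to\infty}\frac{N(T)}{T}.\tag{6}$$

## III. DESIGN OF THE ETPC SYSTEM

We first show that one packet can emulate all brackets of height at most $\ell$ for a time of order $q\varepsilon^\ell$. We then use this with $\ell=r$ in an event-triggered controller and with $\ell=s$ in an open-loop one.

### A. Control Law

We use the standard flow formulas [18]
$$(e^X)_*Y=\sum_{a=0}^{b-1}\frac{(-\mathrm{ad}_X)^aY}{a!}+O_1(\varepsilon^b),\qquad (\partial_\theta e^{X})\circ e^{-X}=\int_0^1(e^{\sigma X})_*\partial_\theta X\,d\sigma,\tag{7}$$
where $X$ is a combination of fixed smooth fields with coefficients $O(\varepsilon)$. Note also that applying $a$ operators $\mathrm{ad}_X$, with each $X\in L^\kappa$, to an element of $L^\kappa$ gives an element of $L^{\kappa+a}$.

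Fix a finite $\ell$. List all formal brackets of height at most $\ell$ as $B_1,\dots,B_d$, with nondecreasing heights $h_j$. Thus $B_j=g_j$ for $j\le m$, and $B_j=[B_{j'},B_{j''}]$ with $j',j''<j$ for $j>m$. These fields need not be independent. Put
$$\kappa_j:=\max\{1,h_j-1\},\qquad \lambda_j:=\lambda^{2^{\,d-\max\{j,m\}}},$$
where $\lambda\in(0,1)$ is chosen below. Let $\Xi$ be the set of $\xi=(\rho_1,\dots,\rho_m,\theta_{m+1},\dots,\theta_d)$ with $\|\rho\|\le1$. Define
$$X_j:=\begin{cases}\varepsilon\lambda_j\rho_jg_j,&j\le m,\\ \varepsilon\lambda_j(\cos\theta_j\,B_{j'}+\sin\theta_j\,B_{j''}),&j>m,\end{cases}\qquad \phi_\xi:=e^{X_1}\circ\dots\circ e^{X_d}.\tag{8}$$
Both $\phi_\xi$ and its inverse are $O(\varepsilon)$-close to the identity in $C^2$. By (7), $(\partial_{\xi_j}\phi_\xi)\circ\phi_\xi^{-1}=\varepsilon\lambda_jE_j$, where
$$E_j:=(e^{X_1})_*\cdots(e^{X_{j-1}})_*\int_0^1(e^{\sigma X_j})_*\frac{\partial_{\xi_j}X_j}{\varepsilon\lambda_j}\,d\sigma.\tag{9}$$

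**Lemma 2.** *For a sufficiently small $\lambda$, depending only on $m$ and $\ell$, there is an invertible $d\times d$ matrix $M(\xi)$ with*
$$\varepsilon^{\kappa_j-1}E_j=\sum_iM_{ij}(\xi)\,\varepsilon^{h_i-1}B_i+O_1(\varepsilon^\ell).\tag{10}$$
*Its inverse is bounded and Lipschitz on $\Xi$, uniformly in small $\varepsilon$. Moreover, $\|M^{-1}(u,0)-(u,0)\|\le\|u\|/8$ for all $u\in\mathbb R^m$.*

*Proof.* Expand (9) by (7), keeping the terms with $a\le\ell-\kappa_j$ bracket operations. After multiplication by $\varepsilon^{\kappa_j-1}$, the remainder is $O_1(\varepsilon^\ell)$. Each retained term is $\varepsilon^{\kappa_j+a-1}$ times a combination of brackets $B_i$ with $h_i\le\kappa_j+a$. This gives (10), with entries that are polynomials in $\varepsilon$, $\rho$, $\cos\theta_j$ and $\sin\theta_j$.

In the rest of the proof, constants are independent of $\lambda$. For $j\le m$, column $j$ of $M$ is the unit vector $e_j$ plus $O(\lambda_m)$. For $j>m$, column $j$ has three kinds of contributions.

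- The term with $a=0$ contributes $O(1)$ to rows $j'$ and $j''$, which lie above the diagonal.
- The term with one $\mathrm{ad}_{X_j}$ and no other bracket contributes $-\lambda_j/2$ to the diagonal, since $[X_j,\partial_{\theta_j}X_j]=\varepsilon^2\lambda_j^2B_j$.
- Every other term contains $X_j$ twice or some $X_i$ with $i<j$. As $\lambda_i\le\lambda_j^2$, it contributes $O(\lambda_j^2)$.

Let $\Pi:=\lambda_{m+1}\cdots\lambda_d$, and note that $\lambda_j=\lambda\,\lambda_{j+1}\cdots\lambda_d$ for $j\ge m$. In $\det M$, the identity permutation contributes $(-1/2)^{d-m}\Pi\,(1+O(\lambda))$. Any other permutation uses an entry below the diagonal in the first column $j$ that it moves. Its contribution is $O(\lambda_m)$ if $j\le m$, and $O(\lambda_{m+1}\cdots\lambda_{j-1}\lambda_j^2)$ otherwise. Both are $O(\lambda\Pi)$.

For small $\lambda$, it follows that $|\det M|\ge c\Pi$ and $\|M^{-1}\|\le C/\Pi$. For $j\le m$,
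$$M^{-1}e_j-e_j=M^{-1}(e_j-Me_j)=O(\lambda_m/\Pi)=O(\lambda).$$
Fixing $\lambda$ small enough proves all the claims. ∎

**Proposition 3.** *(Emulation by one packet). There is $c_0>0$ with the following property. Let $V\ge1$, $0<\tau\le c_0q\varepsilon^\ell/V$ and $\xi_0\in\Xi$. Let $v:[0,\tau]\to\mathbb R^d$ be measurable with $\|v\|\le V$. Then there are a polynomial input $u$ of degree at most $p$ and a Lipschitz curve $\xi(t)\in\Xi$ with $\xi(0)=\xi_0$ such that, for every disturbance, the substitution $x=\phi_{\xi(t)}(z)$ turns (2) into*
$$\dot z=f(z)+\sum_jv_j(t)B_j(z)+w(t)+O_1(\varepsilon V).\tag{11}$$

*Proof.* Put $\bar v_j:=\varepsilon^{1-h_j}v_j$, and let $\pi$ be the projection onto the unit ball of $\mathbb R^m$. For a given input $u$, define $\xi$ by
$$\dot\xi_j=\frac{\varepsilon^{\kappa_j-2}}{\lambda_j}\beta_j,\qquad \beta:=M(\pi\rho,\theta)^{-1}\big((u,0)-\bar v\big).\tag{12}$$
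Let $U:=C'\varepsilon^{1-\ell}V$. If $C'$ is large enough, Lemma 2 shows that, whenever $\|u\|\le2U$,
$$\|\varepsilon\lambda_m\dot\rho-u\|\le U/2.\tag{13}$$
In particular, $\pi\rho$ has Lipschitz constant $O(U/\varepsilon)$.

Jackson's theorem [19] provides a bounded linear operator $P$ from $C[0,\tau]$ into the polynomials of degree at most $p$ such that $\|P\varphi-\varphi\|_\infty\le C\tau\,\mathrm{Lip}(\varphi)/q$. For small $c_0$, this gives $\|P(\pi\rho)-\pi\rho\|_\infty\le1/4$.

Hence $u\mapsto-UP(\pi\rho)$ is a continuous self-map of the compact convex set of polynomial inputs of degree at most $p$ with $\|u\|_\infty\le2U$. By Brouwer's theorem it has a fixed point,
$$u=-UP(\pi\rho).\tag{14}$$
For this input, (13) shows that almost everywhere on $\{\|\rho\|\ge1\}$,
$$\varepsilon\lambda_m\frac{d}{dt}\|\rho\|\le-U+\frac U4+\frac U2<0.\tag{15}$$
Thus $\xi$ stays in $\Xi$ and the projection is inactive. Equations (10) and (12), with $\|\beta\|=O(U)$, now give
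$$(\partial_t\phi_{\xi(t)})\circ\phi_{\xi(t)}^{-1}=\sum_iu_ig_i-\sum_jv_jB_j+O_1(\varepsilon^\ell U).$$
Therefore $z$ follows the field $\phi_\xi^*\big(f+\sum_jv_jB_j+w+O_1(\varepsilon V)\big)$. Since $\phi_\xi$ is $O(\varepsilon)$-close to the identity in $C^2$, this is (11). ∎

In [1], [6], the polynomial approximates a feedback evaluated along an ideal trajectory. In (14), the feedback is evaluated along the trajectory generated by the polynomial itself. This keeps the approximation error from accumulating, however large $p$ is.

**Remark 4.** *(Finite payload).* In the time variable $Ut/\varepsilon$, equation (12) has Lipschitz constants $O(1)$ in $\xi$ and $u/U$, and its horizon is $O(q)$. Changing $u$ by at most $e^{-Cq}U$ therefore changes $u/U$ and $\rho$ by at most $1/16$, which preserves the sign in (15). The coefficients of $u/U$ in the variable $t/\tau$ are at most $e^{Cq}$. So $O(q^2)$ bits per packet suffice, independently of $\varepsilon$. •

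### B. Event-Triggering Rule

Take $\ell=r$, so that $B:=[B_1\ \cdots\ B_d]$ has rank $n$. The controller maintains $\xi$ continuously across events, starting from $\xi(0)=0$, and computes $z=\phi_\xi^{-1}(x)$. At $t_k$ it plans
$$\hat z(t):=x_r(t)+e^{-(t-t_k)/\varepsilon}\big(z(t_k)-x_r(t_k)\big),\qquad v:=B(\hat z)^+\big(\dot{\hat z}-f(\hat z)\big).\tag{16}$$
It sends the polynomial of Proposition 3 for the horizon $\tau:=\min\{1,c_0q\varepsilon^r/V\}$, where $V$ is a constant fixed in Lemma 5. The next event occurs at
$$t_{k+1}:=\min\{t>t_k:\ \|z(t)-\hat z(t)\|=\varepsilon\ \text{ or }\ t=t_k+\tau\}.\tag{17}$$
We call this controller $\mathscr S_1$.

### C. Open-Loop Schedule

Suppose $s<\infty$, and take $\ell=s$. For $y\in\mathcal C$, the matrices $e^A$ with $A\in\mathfrak h^s(y)$ generate the connected Lie group with Lie algebra $\mathfrak g^s(y)$. This group contains $e^{tH}$ for a Hurwitz matrix $H$ and all $t$. Hence there are $Z_1,\dots,Z_J\in L^s$, vanishing at $y$, whose Jacobians $A_j$ at $y$ satisfy
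$$\|e^{A_J}\cdots e^{A_1}\|<1/4.\tag{18}$$
At nearby points $y'$, the fields $Z_j^{y'}$ have the same property. By compactness, and after padding with zero fields, one $J$ and one bound on the coefficients serve for all $y\in\mathcal C$.

Divide time into slots of length $J\varepsilon$. In the slot starting at $t'$, take $y=x_r(t')$. During its $j$th subinterval of length $\varepsilon$, choose $v$ so that $\sum_iv_iB_i=Z_j/\varepsilon$. Then $\|v\|\le V:=C/\varepsilon$. Realize $v$ by Proposition 3, starting from $\xi(0)=0$ and sending a packet every $c_0q\varepsilon^s/V$ time units. This controller, $\mathscr S_2$, never measures the state.

## IV. ANALYSIS OF THE ETPC SYSTEM

Two lemmas establish the performance of these controllers. Four more prepare the converse, and the main theorem follows. Throughout, (A1) and (A2) hold and $\varepsilon$ is sufficiently small.

**Lemma 5.** *For a suitable constant $V$, controller $\mathscr S_1$ is $(C\varepsilon,K_0)$-admissible for some constant $K_0$. Its IETs are at least $\min\{\tau,\varepsilon/(2\delta)\}$, and*
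$$N(T)\le1+CT\Big(1+\frac1{q\varepsilon^r}\Big)+\frac1\varepsilon\int_0^T\|w\|\,dt.\tag{19}$$

*Proof.* Let $d_k:=\|z(t_k)-x_r(t_k)\|$. Choose a constant $C_1\ge2\max\{1,2\delta\}$ with $d_0\le C_1\varepsilon$. If $d_k\le C_1\varepsilon$, then the signal $v$ in (16) is bounded by a constant, which we take as $V\ge1$. Up to the next event, (11) and (17) give
$$\|z(t)-\hat z(t)\|\le\int_{t_k}^t(\|w\|+CV\varepsilon)\,d\sigma\le2\delta(t-t_k).\tag{20}$$
With $b:=(t_{k+1}-t_k)/\varepsilon$, we obtain
$$d_{k+1}\le e^{-b}C_1\varepsilon+\varepsilon\min\{1,2\delta b\}\le C_1\varepsilon,$$
because $\min\{1,b\}\le2(1-e^{-b})$. By induction, $z-x_r$ and $x-x_r$ are $O(\varepsilon)$ for all time.

Each inter-event interval either has length $\tau$ or makes the integral in (20) at least $\varepsilon$. This proves the IET bound and (19).

Finally, (11) has a bounded Jacobian and IETs are at most 1, so its transition matrices between events are bounded. They differ from $\Phi$ only by the factors $D\phi_\xi$ and $(D\phi_\xi)^{-1}$ at the two endpoints. ∎

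**Lemma 6.** *If $s<\infty$, then $\mathscr S_2$ is $(C\varepsilon,K_0)$-admissible for some constant $K_0$, and its event rate is at most $C/(q\varepsilon^{s+1})$.*

*Proof.* Here $\varepsilon V=O(1)$. On the $j$th subinterval of a slot, (11) reads
$$\dot z=\varepsilon^{-1}A_j(z-y)+O\big(1+\|z-y\|^2/\varepsilon\big).$$
While $\|z-y\|^2\le\varepsilon$, variation of constants gives $\|z-y\|\le C(\|z(t')-y\|+\varepsilon)$ within the slot. By (18) and (A2), at the end of the slot
$$\|z-x_r\|\le\tfrac14\|z(t')-x_r(t')\|+C\varepsilon.$$
By induction the bound $\|z-y\|^2\le\varepsilon$ is never reached, and $x-x_r=O(\varepsilon)$ for all time.

The Jacobian of (11) along this trajectory is $A_j/\varepsilon+O(1)$. Its transition matrices are therefore bounded within a slot, and have norm at most $1/4+O(\varepsilon)$ over a full slot. Hence $\Phi$ is uniformly bounded. The event rate follows from the definition of the schedule. ∎

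The first step of the converse bounds the motion that one packet can produce inside the tracking tube.

**Lemma 7.** *If a single packet keeps $\|x-x_r\|\le\varepsilon$ on an interval $I$, then $\int_I\|u\|\,dt\le C(q\varepsilon+|I|)$.*

*Proof.* Let $G:=[g_1\ \cdots\ g_m]$ and $\tilde e:=G(x_r)^+(x-x_r)$. Then $\tilde e=O(\varepsilon)$ and $\dot{\tilde e}=u+O(\varepsilon\|u\|)+O(1)$. Split $I$ into at most $mp+1$ intervals $I'$ on which no $u_i$ changes sign. Multiplying by the vector of signs and integrating gives
$$\int_{I'}\|u\|\le C\varepsilon+C\varepsilon\int_{I'}\|u\|+C|I'|.$$
Absorb the middle term and sum over the intervals. ∎

Next we construct a function that the inputs can change only slowly, and a frame in which the linearization nearly lies in an isotropy space.

**Lemma 8.** *For each $y\in\mathcal C$, the following hold on a ball of fixed radius about $y$, with constants uniform in $y$.*

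*(i) There is a function $\psi$, bounded in $C^2$, with $\|\nabla\psi(y)\|=1$ and $\nabla\psi(x)^\top g_i(x)=O(\|x-y\|^{r-1})$ for all $i$.*

*(ii) There is a matrix function $\Theta$, bounded in $C^1$ together with its inverse and with $\Theta(y)=I$, such that*
$$\Gamma_i:=\Theta^{-1}\big(Dg_i\,\Theta-\partial_{g_i}\Theta\big)$$
*takes values in $\mathfrak h^\infty(y)$. If $\ell$ is finite and $\mathfrak h^{\min\{\ell,r-1\}}=0$ on $\Omega$, then $\Gamma_i(x)\in\mathfrak h^\ell(y)+O(\|x-y\|^\ell)$.*

*Proof.* Let $\chi_\zeta:=e^{\zeta_1Y_1}\circ\dots\circ e^{\zeta_nY_n}$. The relation $x=\chi_\zeta(y)$ defines coordinates near $y$, with $\eta:=\|\zeta\|\asymp\|x-y\|$. We have $\partial_{\zeta_j}\chi_\zeta=\tilde Y_j\circ\chi_\zeta$, where
$$\tilde Y_j:=(e^{\zeta_1Y_1})_*\cdots(e^{\zeta_{j-1}Y_{j-1}})_*Y_j.$$
The heights are nondecreasing, so (7) gives, for each $h\ge\omega_j$,
$$\tilde Y_j=\sum_{a=0}^{h-\omega_j}\eta^aY_{j,a}+O_1(\eta^{h-\omega_j+1}),\tag{21}$$
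where $Y_{j,a}\in L^{\omega_j+a}$ has bounded coefficients.

Write $\tilde Y_j(x)=\sum_iS_{ij}Y_i(x)$. Then $S=I+O(\eta)$. If $\omega_i>\omega_j$, (21) with $h=\omega_i-1$ gives $S_{ij}=O(\eta^{\omega_i-\omega_j})$. With $\Delta:=\mathrm{diag}(\eta^{\omega_j})$, the matrix $\Delta^{-1}S\Delta$ is thus bounded and has determinant $1+O(\eta)$. Its inverse is therefore bounded. Consequently, for each $i\le m$,
$$g_i(x)=\sum_jb_j\tilde Y_j(x),\qquad b_j=O(\eta^{\omega_j-1}).\tag{22}$$
Here $b_j$ is the derivative of $\zeta_j$ along $g_i$. A suitable multiple of $\zeta_n$ proves (i).

For (ii), set $\Theta(x):=D\chi_\zeta(y)$, so that $\partial_{\zeta_j}\Theta=D\tilde Y_j(x)\Theta$. Freeze $x$, $\zeta$ and the $b_j$, and put $W:=g_i-\sum_jb_j\tilde Y_j$. This field vanishes at $x$, and
$$\Gamma_i(x)=\Theta^{-1}DW(x)\Theta=D(\chi_\zeta^*W)(y).\tag{23}$$

The values and Jacobians at $y$ of $\chi_\zeta^*g_i$ and $\chi_\zeta^*\tilde Y_j$ are analytic in $\zeta$. By (7), all their Taylor coefficients lie in the finite-dimensional space $\{(X(y),DX(y)):X\in L^\infty\}$. Hence the value and Jacobian of $\chi_\zeta^*W$ lie in that space. The value is zero, so $\Gamma_i(x)\in\mathfrak h^\infty(y)$.

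Now let $\ell$ be finite. By (21) and (22), $W=\sum_{h\le\ell}\eta^{h-1}W_h+O_1(\eta^\ell)$ with bounded $W_h\in L^h$. Since $W=W^x$, we may replace each $W_h$ by $W_h^x$ and assume that it vanishes at $x$.

If $h<r$, then $DW_h(x)\in\mathfrak h^h(x)=0$, so $W_h$ contributes nothing to (23). If $h\ge r$, then all $Y_j$ lie in $L^h$, and (7) gives
$$\chi_\zeta^*W_h=Z+O_1(\eta^{\ell-h+1}),\qquad Z\in L^\ell.$$
The left side vanishes at $y$, so we may replace $Z$ by $Z^y$. Its Jacobian at $y$ thus lies in $\mathfrak h^\ell(y)+O(\eta^{\ell-h+1})$. Multiplying by $\eta^{h-1}$ and summing completes the proof. ∎

**Lemma 9.** *Let $\mathfrak g$ be a Lie algebra of real $n\times n$ matrices with no Hurwitz element. There is a unit vector $\nu$ with the following property. If $P$ is a transition matrix of an integrable function $H(t)\in\mathfrak g$, and $\|P\|\le\bar K$ with $\bar K\ge1$, then $\|P^\top\nu\|\ge\bar K^{-n}$.*

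*Proof.* In a suitable orthonormal basis, the elements $A\in\mathfrak g$ are block upper triangular, and the diagonal blocks $A_{(i)}$, of sizes $n_i$, form irreducible representations. The block diagonal parts form a completely reducible linear Lie algebra. Such an algebra is the direct sum of its center and its derived algebra [20, Ch. III].

Suppose some $A$ had $\operatorname{tr}A_{(i)}<0$ for all $i$. The central component $Z$ of its diagonal part has the same block traces. By Schur's lemma, each $Z_{(i)}$ has a minimal polynomial irreducible over $\mathbb R$, so its eigenvalues have a common real part. That real part is negative. An element of $\mathfrak g$ with diagonal part $Z$ would then be Hurwitz, a contradiction.

The subspace of block traces therefore misses the open negative orthant. By separation, there are $\alpha_i\in[0,1]$, with some $\alpha_{i_*}=1$, such that $\sum_i\alpha_i\operatorname{tr}A_{(i)}=0$ on $\mathfrak g$. Liouville's formula gives $\prod_i(\det P_{(i)})^{\alpha_i}=1$.

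Since $\det P_{(i)}\le\bar K^{n_i}$, we get $\det P_{(i_*)}\ge\bar K^{n_{i_*}-n}$. The least singular value of $P_{(i_*)}$ is thus at least $\bar K^{1-n}$. Take $\nu$ to be a basis vector of block $i_*$. ∎

**Lemma 10.** *(Forcing an event). Suppose that $\ell=s=\infty$, or that $1\le\ell<s$ and $\mathfrak h^{\min\{\ell,r-1\}}=0$ on $\Omega$. Then, for every finite $K\ge1$,*
$$R_K(\varepsilon,p)\ge\frac{c}{\varepsilon+q\varepsilon^{\ell+2}},$$
*where $c$ may depend on $K$ and $\ell$. If $\mathfrak h^\ell=0$ on $\Omega$, this also holds for $K=\infty$.*

*Proof.* Let $\gamma:=(3K)^{-n}/2$, or $\gamma:=1/2$ if $\mathfrak h^\ell=0$. Put
$$\Lambda:=\frac{3}{\gamma\delta},\qquad \tau_*:=\Lambda\varepsilon\,\big\lceil1+\Lambda'q\varepsilon^{\ell+1}\big\rceil,$$
where $\Lambda'$ is a large constant. Fix an admissible controller and a disturbance up to an event $t_k$. We claim that some continuation produces an event in $(t_k,t_k+\tau_*]$.

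Suppose not. Then all continuations receive the same polynomial $u$ on this interval. Divide the interval into windows of length $\Lambda\varepsilon$. If $\ell$ is finite, Lemma 7 shows that some window $[a,b]$ satisfies
$$\varepsilon^\ell\int_a^b\|u\|\,dt\le C(1/\Lambda'+\Lambda\varepsilon).\tag{24}$$
If $\ell=\infty$, take the first window. Set $w=0$ on $[t_k,a]$ and $y:=x_r(a)$. For every disturbance on $[a,b]$, the state stays within $(1+\mu\Lambda)\varepsilon$ of $y$.

By Lemma 8(ii), $\Psi(t,\sigma):=\Theta(x(t))^{-1}\Phi(t,\sigma)\Theta(x(\sigma))$ is the transition matrix of
$$\sum_iu_i\Gamma_i(x)+O(1)=H(t)+E(t),$$
where
$$H(t)\in\mathfrak h^\ell(y),\qquad \int_a^b\|E\|\,dt\le\eta:=C_\Lambda(1/\Lambda'+\varepsilon).$$
Here $C_\Lambda$ is independent of $\Lambda'$. When $\ell=\infty$, the input contributes nothing to $E$. We can make $\eta$ as small as needed by choosing first $\Lambda'$ and then $\varepsilon$.

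Let $\Psi_0$ be the transition matrix of $H$. For finite $K$, (5) gives $\|\Psi\|\le2K$. Variation of constants and Gronwall's inequality then give
$$\|\Psi_0\|\le2Ke^{2K\eta}\le3K,\qquad \|\Psi-\Psi_0\|\le6K^2\eta.$$
Lemma 9, applied to $\mathfrak g^\ell(y)$, yields a unit vector $\nu$, independent of the disturbance, such that
$$\|\Phi(b,\sigma)^\top\nu\|\ge\gamma,\qquad \sigma\in[a,b].\tag{25}$$
If $\mathfrak h^\ell=0$, then $H=0$ and $\Psi=I+O(\eta)$. In that case (25) holds for any unit $\nu$, without the amplification bound.

We now turn (25) into a finite separation of trajectories. Fix a large integer $Q$ and start from $w^0=0$ on $[a,b]$. Let $x^j$ and $\Phi_j$ correspond to $w^j$, and define
$$w^{j+1}(\sigma):=w^j(\sigma)+\frac\delta Q\,\frac{\Phi_j(b,\sigma)^\top\nu}{\|\Phi_j(b,\sigma)^\top\nu\|},\qquad 0\le j<Q.$$
All these disturbances have norm at most $\delta$. The first variation formula and (25) give
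$$\nu^\top\big(x^{j+1}(b)-x^j(b)\big)\ge\frac{\gamma\delta\Lambda\varepsilon}{Q}-\frac{C_u}{Q^2}.$$
The constant $C_u$ may depend on $u$ and $\varepsilon$. It does not depend on $j$ or $Q$, since $u$ is fixed and all trajectories lie in one compact set. Summing over $j$, with $Q$ large, gives
$$\nu^\top\big(x^Q(b)-x^0(b)\big)\ge3\varepsilon-C_u/Q>2\varepsilon.$$
Both endpoints must lie within $\varepsilon$ of $x_r(b)$, so this is a contradiction. The claim follows.

Follow a continuation given by the claim up to its next event, and repeat. By causality, the resulting disturbance makes every IET at most $\tau_*\le C(\varepsilon+q\varepsilon^{\ell+2})$. ∎

We can now state the main result.

**Theorem 11.** *(Optimal event rate). Let (A1) and (A2) hold. There is $K_0$ such that, for each finite $K\ge K_0$, there are $c,C,\varepsilon_0>0$ for which the following hold for all $\varepsilon\le\varepsilon_0$ and all $p\ge0$.*

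*(a) For every system,*
$$\frac{c}{q\varepsilon^r}\le R_\infty(\varepsilon,p)\le R_K(\varepsilon,p)\le CF(\varepsilon,p).$$
*In particular, $R_\infty\asymp R_K\asymp F$ whenever $q\le\varepsilon^{1-r}$.*

*(b) If $s=\infty$, or if $\mathfrak h^{r-1}=0$ on $\Omega$, then*
$$R_K(\varepsilon,p)\asymp\frac1{(p+1)\varepsilon^r}+\frac1{\varepsilon+(p+1)\varepsilon^{s+1}}.$$
*The second hypothesis always holds when $r\le2$. If $\mathfrak h^\ell=0$ on $\Omega$ for all $\ell<s$, the same formula holds for $R_\infty$.*

*(c) For every system, $R_K(\varepsilon,p)\to0$ as $p\to\infty$ if and only if $s<\infty$. In that case open-loop controllers achieve this limit. Otherwise $R_K(\varepsilon,p)\ge c/\varepsilon$ for every $p$.*

*Proof.* For the upper bound, run the controllers with $\varepsilon$ replaced by a small constant multiple of itself. If $q\varepsilon^s\le1$, use $\mathscr S_1$ and (19). Otherwise use $\mathscr S_2$ and Lemma 6. In both cases the rate is $O(F)$.

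For the lower bound in (a), first let $r=1$. Since $\mathfrak h^1=0$, Lemma 10 with $\ell=1$ gives $R_\infty\ge c/(q\varepsilon)$.

Now let $r\ge2$, and divide time into windows of length $4\varepsilon/\delta$. In a window $I$ starting at $t'$, take $y=x_r(t')$, the function $\psi$ of Lemma 8(i), and $\nu=\nabla\psi(y)$. On $I$,
$$\frac d{dt}\big(\psi(x)-\psi(x_r)\big)=\nu^\top\big(f(y)-\dot x_r+w\big)+O(\varepsilon)+O(\varepsilon^{r-1}\|u\|).$$
Choose $w=\pm\delta\nu$ on $I$, with the sign for which the first term has an integral of modulus at least $4\varepsilon$. Since $|\psi(x)-\psi(x_r)|\le\varepsilon+O(\varepsilon^2)$, this forces $\int_I\|u\|\ge c\varepsilon^{2-r}$.

Sum over the windows, and apply Lemma 7 to each packet. At the end $T$ of any window,
$$c\,\varepsilon^{1-r}T\le\int_0^T\|u\|\,dt\le C\big(q\varepsilon N(T)+T\big).$$
For small $\varepsilon$, this yields $N(T)/T\ge c/(q\varepsilon^r)$. If $q\le\varepsilon^{1-r}$, the first term of $F$ dominates the second. This proves (a).

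For (b), part (a) bounds the rate below by the first term of $F$. Lemma 10 bounds it below by the second, on taking $\ell=s-1$ if $s$ is finite and $\ell=\infty$ otherwise. The last sentence of that lemma gives the assertion for $R_\infty$.

Part (c) follows from Lemma 6 when $s<\infty$, and from (b) when $s=\infty$. ∎

**Remark 12.** *(Other hold functions).* The lower bounds use the polynomial form only through Lemma 7. They therefore hold for all bounded waveforms with $O(q)$ sign changes per input and packet. This includes sequences of $q$ samples under zero-order or first-order hold, as in [7], [8]. When $s=\infty$, the bound $c/\varepsilon$ for finite $K$ holds for arbitrary bounded waveforms. •

## V. EXAMPLES

This section computes $r$ and $s$ for three classes of systems.

### A. The Unicycle

Let $g_1=(\cos x_3,\sin x_3,0)$, $g_2=(0,0,1)$ and $f=0$. The disturbance includes lateral slip. The robot-frame error of [1] is a rotation of $x_r-x$, so it has the same norm. The fields are invariant under translations of position and periodic in the heading. All local constants are therefore uniform, and the reference need not be bounded.

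The fields $g_1,g_2,[g_1,g_2]$ are pointwise independent and span $L^\infty$. Hence $r=2$, every $\mathfrak h^\ell$ is zero, and $s=\infty$. Theorem 11(b) gives
$$R_\infty(\varepsilon,p)\asymp\frac1{(p+1)\varepsilon^2}+\frac1\varepsilon.$$
Polynomial control thus beats the best ZOH controller by a factor of order $\min\{p+1,1/\varepsilon\}$, although the disturbance is unpredictable.

### B. Generic Systems

Call a property *generic at $y$* if it holds outside the zero set of a nonzero polynomial in finitely many Taylor coefficients of the $g_i$ at $y$.

**Proposition 13.** *For $2\le m\le n$, the property $s(y)<\infty$ is generic. For $(m,n)=(2,3)$, generically (A1) holds near $y$ with $r=2$, $\mathfrak h^2=0$ and $s=3$.*

*Proof.* Take $y=0$. Linear independence of the pairs $(X(0),DX(0))$ for the $n+n^2$ brackets
$$X=\mathrm{ad}_{g_1}^{2j}g_2,\qquad 1\le j\le n+n^2,$$
is the nonvanishing of a determinant. This determinant is not identically zero. Indeed, for $g_1=e_1$ the brackets are $\partial_1^{2j}g_2$, and the pairs involve disjoint sets of Taylor coefficients of $g_2$. When the pairs are independent, some combination equals $(0,-I)$, so $s(0)<\infty$.

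Let $(m,n)=(2,3)$. Independence of $g_1,g_2,[g_1,g_2]$ at 0 gives $r=2$ and $\mathfrak h^2=0$ nearby. The generators of $\mathfrak h^3(0)$ are then rational in the Taylor coefficients, and $\mathfrak g^3(0)=\mathbb R^{3\times3}$ is a rank condition that persists nearby. One example therefore suffices.

Take $g_1=e_1$ and $g_2=e_2+x_1e_3+Q(x)$, with $Q$ homogeneous and cubic. Then
$$[g_1,[g_1,g_2]]=\partial_1^2Q=:Ax,\qquad [g_2,[g_1,g_2]]=\partial_1\partial_2Q+O(\|x\|^2)=:A'x+O(\|x\|^2).$$
The only constraint on the two matrices is $Ae_2=A'e_1$. With matrix units $\mathsf E_{ij}$, choose $A=\mathrm{diag}(1,2,4)$ and $A'=2\mathsf E_{21}+\mathsf E_{32}+\mathsf E_{13}$.

The three units in $A'$ are eigenvectors of $\mathrm{ad}_A$ with distinct eigenvalues $1,2,-3$, so each lies in $\mathfrak g^3(0)$. They generate all traceless matrices, and $\operatorname{tr}A\ne0$. ∎

For generic systems with two inputs and three states, and references near $y$, Theorem 11(b) gives three regimes.

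| Payload $q=p+1$ | Order of $R_\infty$ | Controller attaining it |
|---|---|---|
| $q\le\varepsilon^{-1}$ | $1/(q\varepsilon^2)$ | $\mathscr S_1$ |
| $\varepsilon^{-1}\le q\le\varepsilon^{-3}$ | $1/\varepsilon$ | $\mathscr S_1$ |
| $q\ge\varepsilon^{-3}$ | $1/(q\varepsilon^4)$ | $\mathscr S_2$ |

Near a given pose, the unicycle has arbitrarily small perturbations of this kind. The absence of the third regime for the unicycle itself is therefore exceptional.

### C. Height versus Length

On the group of unitriangular $(m+1)\times(m+1)$ matrices, let $g_i(x)=x\mathsf E_{i,i+1}$ for $1\le i\le m$. Brackets of length $m$ are needed to span the tangent space. However, $\mathcal D^\ell$ is spanned by the $x\mathsf E_{ij}$ with $0<j-i\le2^{\ell-1}$, so $r=1+\lceil\log_2m\rceil$. A left-invariant field that vanishes at one point is zero, so all $\mathfrak h^\ell$ vanish. Hence
$$R_\infty(\varepsilon,p)\asymp\frac1{(p+1)\,\varepsilon^{1+\lceil\log_2m\rceil}}+\frac1\varepsilon.$$
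The exponent grows only logarithmically with the degree of nonholonomy.

## VI. CONCLUSION

We bounded the optimal event rate of ETPC for regular analytic bracket-generating systems under disturbances, and determined its order under the conditions of Theorem 11. Under the amplification bound, larger packets can replace feedback exactly when some combination of brackets has an exponentially stable equilibrium at the operating point. For the unicycle no such combination exists, and the benefit of the degree saturates.

The results concern small $\varepsilon$ at fixed $\delta$, with an exact model and no delay. The inputs can be large: their bounds are of order $\varepsilon^{1-r}$ for $\mathscr S_1$ and $\varepsilon^{-s}$ for $\mathscr S_2$. We have not studied the cost of solving (14).

Two questions remain open. One is the exact order when $s<\infty$, $\mathfrak h^{r-1}\ne0$ and $q>\varepsilon^{1-r}$. The other is whether the dichotomy survives in general without the amplification bound.

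## REFERENCES

[1] Harini V, A. Rajan, B. Amrutur, and P. Tallapragada, "Event-triggered polynomial control for trajectory tracking by unicycle robots," arXiv:2308.15834, 2023.

[2] P. Tabuada, "Event-triggered real-time scheduling of stabilizing control tasks," *IEEE Trans. Autom. Control*, vol. 52, no. 9, 2007.

[3] J. Schaa and T. Berger, "Event-triggered funnel control for output reference tracking of unknown nonlinear systems," arXiv:2610.22153, 2026.

[4] V. H. P. Rodrigues, T. R. Oliveira, and M. Krstic, "Nonholonomic event-triggered source seeking," arXiv:2611.26802, 2026.

[5] A. Rajan and P. Tallapragada, "Event-triggered parameterized control for stabilization of linear systems," in *Proc. IEEE Conf. Decision and Control*, 2023.

[6] A. Rajan and P. Tallapragada, "Event-triggered parameterized control of nonlinear systems," arXiv:2402.16337, 2024.

[7] B. Demirel, V. Gupta, D. E. Quevedo, and M. Johansson, "On the trade-off between communication and control cost in event-triggered dead-beat control," *IEEE Trans. Autom. Control*, vol. 62, no. 6, 2017.

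[8] K. Hashimoto, S. Adachi, and D. V. Dimarogonas, "Self-triggered model predictive control for nonlinear input-affine dynamical systems via adaptive control samples selection," *IEEE Trans. Autom. Control*, vol. 62, no. 1, 2017.

[9] G. N. Nair, F. Fagnani, S. Zampieri, and R. J. Evans, "Feedback control under data rate constraints: An overview," *Proc. IEEE*, vol. 95, no. 1, 2007.

[10] J. Kurzweil and J. Jarník, "Iterated Lie brackets in limit processes in ordinary differential equations," *Results Math.*, vol. 14, 1988.

[11] H. J. Sussmann and W. Liu, "Limits of highly oscillatory controls and the approximation of general paths by admissible trajectories," in *Proc. IEEE Conf. Decision and Control*, 1991.

[12] P. Morin and C. Samson, "Practical stabilization of driftless systems on Lie groups: The transverse function approach," *IEEE Trans. Autom. Control*, vol. 48, no. 9, 2003.

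[13] F. Jean, "Entropy and complexity of a path in sub-Riemannian geometry," *ESAIM Control Optim. Calc. Var.*, vol. 9, 2003.

[14] F. Jean and D. Prandi, "Complexity of control-affine motion planning," arXiv:1309.2571, 2013.

[15] M. Motta and D. Prandi, "Asymptotics of motion planning complexity for control-affine systems," arXiv:2511.17130, 2025.

[16] S. M. Meerkov, "Principle of vibrational control: Theory and applications," *IEEE Trans. Autom. Control*, vol. 25, no. 4, 1980.

[17] H.-B. Dürr, M. S. Stanković, C. Ebenbauer, and K. H. Johansson, "Lie bracket approximation of extremum seeking systems," *Automatica*, vol. 49, no. 6, 2013.

[18] A. A. Agrachev and Yu. L. Sachkov, *Control Theory from the Geometric Viewpoint*. Springer, 2004.

[19] R. A. DeVore and G. G. Lorentz, *Constructive Approximation*. Springer, 1993.

[20] N. Jacobson, *Lie Algebras*. Interscience, 1962.
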